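\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Np}{N_{\partial\Omega}}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\title[Admissible acquisition domains]{Zonoids are the admissible acquisition domains for spectral estimation of Gaussian processes}
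\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare acquisition domains of equal size for the estimation of the covariance of a stationary Gaussian process on $\Z^d$. One shape dominates another if, at large scale, a sample on the first can be converted into a sample on the second without knowledge of the covariance. We consider positive spectral densities of smoothness $d/2<s\le d^2/4$, a range that includes $C^2$ densities in dimension three. We show that having smaller shadows in all directions is necessary for domination, and that strictly smaller shadows are sufficient. It follows that the shapes that cannot be improved are exactly the zonoids. The main tool is a two-sided comparison between the sample on a general domain and a Gaussian sequence model.
\end{abstract}
\maketitle

\section{Introduction}
Consider a real, centered, stationary Gaussian process $X=\{X_n:n\in\Z^d\}$, with covariances $\E\{X_nX_m\}=\sigma_{n-m}$ and \emph{spectral density}
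\[
S(\xi)=\sum_{n\in\Z^d}\sigma_ne^{2\pi i\langle\xi,n\rangle}.
\]
A single realization is recorded on a finite \emph{acquisition domain} $\Omega\subset\Z^d$, whose cardinality and \emph{digital perimeter} are
\[
N_\Omega=\#\Omega,\qquad \Np=\sum_{n\in\Z^d}\sum_{j=1}^d|\chi_\Omega(n+e_j)-\chi_\Omega(n)|.
\]
We fix $s>0$ and $0<\kappa<1/2$, and assume that $S$ belongs to
\begin{equation}\label{eq_class}
\cS=\big\{S\text{ even and $\Z^d$-periodic}:\ \|S\|_{C^s}\le1,\ S\ge\kappa\big\}.
\end{equation}
Here $\|S\|_{C^s}$ is the largest of the uniform norms of the derivatives of order at most $s$ and, for non-integer $s$, of the H\"older seminorms of the highest ones. The laws of $X_{|\Omega}$, indexed by $S\in\cS$, form a statistical experiment $\cE(\Omega)$.

For $C^2$ densities, Romero and Speckbacher \cite{RS} bound the spectral-norm risk of covariance estimation in terms of $N_\Omega$, $\Np$ and $\mathrm{diam}(\Omega)$, building on the multi-taper estimates of \cite{AR}. Their lower bound starts from the fact that a box containing $\Omega$ is more informative than $\Omega$. These risk bounds have the same order for a cube, a ball and a tetrahedron with equally many points, and inclusion cannot compare such sets. This suggests a design question. \emph{Can an acquisition domain be better than another one of the same size for all purposes at once? If so, which domains cannot be improved?}

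The standard way to make this precise is Le Cam's \emph{deficiency} \cite{LY}. For experiments $\cE=(P_S)_{S\in\cS}$ and $\cE'=(P'_S)_{S\in\cS}$ it is
\[
\delta(\cE,\cE')=\inf_{\mathsf M}\sup_{S\in\cS}\TV(\mathsf MP_S,P'_S)\in[0,1],
\]
where $\mathsf M$ ranges over Markov kernels and $\TV$ is the total variation distance. Suppose that $\delta(\cE(\Omega),\cE(\Omega'))<\varepsilon$. Then every estimator $\widehat S'$ based on $\Omega'$ is matched by a randomized estimator $\widehat S$ based on $\Omega$, in the sense that
\[
\P\big(\|\widehat S-S\|_\infty>t\big)\le\P\big(\|\widehat S'-S\|_\infty>t\big)+\varepsilon,\qquad S\in\cS,\ t>0.
\]
The uniform norm, which is the spectral norm of the covariance error, can be replaced by any other error metric.

For an interval in $\Z$ and $s>1/2$, the experiment is asymptotically equivalent to the observation of $\log S$ in white noise \cite{GNZ}, with a noise level determined by $N_\Omega$. In higher dimension the boundary is known to bias methods based on the periodogram, and this is remedied by rescaling, tapering or debiasing \cite{Guyon,DK,GSOS}. We study instead a loss of information that no estimator can repair. Our goal is to show that, for $d/2<s\le d^2/4$, it orders acquisition domains by the size of their shadows, and to determine the maximal elements of this order.

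\section{Results}
\subsection{Shapes and their shadows}
A \emph{shape} is the closure $A\subset\R^d$ of a nonempty bounded open set with Lipschitz boundary. It need not be convex or connected. We write $|A|$ for its volume and $\Omega_L(A)=LA\cap\Z^d$ for the associated acquisition domain at scale $L$. Set
\[
\delta_L(A,B)=\delta\big(\cE(\Omega_L(A)),\cE(\Omega_L(B))\big).
\]
We say that $A$ \emph{dominates} $B$ if $\delta_L(A,B)\to0$ as $L\to\infty$.

With $\nu$ the outer unit normal, the \emph{shadow function} of $A$ is the norm
\[
\sh_A(x)=\frac12\int_{\partial A}|\langle x,\nu\rangle|\,d\mathcal H^{d-1},\qquad x\in\R^d.
\]
If $A$ is convex and $|u|=1$, then $\sh_A(u)$ is the $(d-1)$-volume of the orthogonal projection of $A$ onto $u^\perp$.

A \emph{zonoid} is a Hausdorff limit of finite Minkowski sums of segments. Equivalently \cite[Section 3.5]{SchBook}, it is a translate of a compact convex set $Z$ whose support function is
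\begin{equation}\label{eq_zon}
h_Z(x)=\frac12\int_{|u|=1}|\langle x,u\rangle|\,d\mu(u)
\end{equation}
for a finite positive measure $\mu$.

\subsection{Comparison of acquisition domains}
\begin{theorem}\label{thm_main}
Let $d\ge3$ and $d/2<s\le d^2/4$, and let $A,B$ be shapes with $|A|=|B|$.
\begin{enumerate}
\item[(i)] If $\sh_A(u)<\sh_B(u)$ for every unit vector $u$, then $A$ dominates $B$.
\item[(ii)] If $\sh_A(u)>\sh_B(u)$ for some unit vector $u$, then $\liminf_{L\to\infty}\delta_L(A,B)>0$. If in addition $s<d^2/4$, then $\delta_L(A,B)\to1$.
\item[(iii)] Suppose that $A$ and $B$ are convex and that $s>d(d-1)/4$, which is automatic for $d=3$. Then $A$ dominates $B$ if and only if $\sh_A\le\sh_B$.
\end{enumerate}
\end{theorem}

Call a shape $B$ \emph{admissible} if every shape of the same volume that dominates $B$ is a translate of $B$.

\begin{corollary}\label{cor_main}
Let $d\ge3$ and $d/2<s\le d^2/4$. A shape is admissible if and only if it is a zonoid. For every other shape $B$ there is a zonoid $Z$ with $|Z|=|B|$ such that $Z$ dominates $B$, while $B$ does not dominate $Z$.
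\end{corollary}

\begin{rem}[\emph{Three dimensional domains}]
Let $d=3$ and $s=2$, the smoothness considered in \cite{RS}. Boxes, ellipsoids and circular cylinders are admissible. Cones, tetrahedra, octahedra and all non-convex shapes are not. At unit volume, the shadows of a ball have area about $1.21$, those of a cube range from $1$ to $\sqrt3$, and those of a regular tetrahedron exceed $1.47$. Hence the ball dominates the tetrahedron. The ball and the cube are incomparable, and both deficiencies between them tend to $1$.
\end{rem}

\begin{rem}[\emph{The number of samples}]\label{rem_size}
Shapes of equal volume yield cardinalities that may differ by $O(L^{d-1})$. This difference is not the source of the advantage. Theorem \ref{thm_main} remains true if the scale of either shape is changed to $L+O(1)$, so the zonoid in Corollary \ref{cor_main} can be given strictly fewer samples than $B$. On the other hand, $|A|>|B|$ always implies that $A$ dominates $B$.
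\end{rem}

\begin{rem}[\emph{Smoother densities}]\label{rem_smooth}
The upper restriction on $s$ is necessary. If $d\ge2$ and $s>d^2/4$, any two shapes of equal volume dominate each other.
\end{rem}

\subsection{Gaussian bounds for general acquisition domains}
Let
\[
r_\Omega(h)=\#\big(\Omega\cap(\Omega+h)\big)
\]
be the number of observed pairs at lag $h$, and let $\F f(h)$ denote the Fourier coefficients of $f$. Given a positive even weight $w$ on $\{h\in\Z^d:\|h\|_\infty\le R\}$, let $\cG_R(w)$ be the experiment that consists of the independent observations
\[
Y_0\sim\cN\Big(\F(\log S)(0),\frac2{w(0)}\Big),\qquad Y_h\sim\cN\Big(\F(\log S)(h),\frac1{w(h)}\Big),
\]
with one $h$ taken from each pair $\pm h$, $0<\|h\|_\infty\le R$. The positive parts of Theorem \ref{thm_main} rest on the following result, which only requires a perimeter bound.

\begin{theorem}\label{thm_gauss}
Let $d\ge2$, $s>d/2$, $1/(2s)<\beta<1/d$ and $C_0\ge1$. There are constants $C,c,N_0>0$, depending only on these parameters and $\kappa$, with the following property. Suppose that
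\[
N_\Omega\ge N_0,\qquad \Np\le C_0N_\Omega^{1-1/d},\qquad C_0^{-1}N_\Omega^\beta\le R\le C_0N_\Omega^\beta .
\]
Then the weights
\begin{equation}\label{eq_w}
w^\pm_\Omega(h)=r_\Omega(h)\pm C\Np(1+|h|)^{1/2},\qquad\|h\|_\infty\le R,
\end{equation}
are positive, and
\[
\delta\big(\cG_R(w_\Omega^+),\cE(\Omega)\big)+\delta\big(\cE(\Omega),\cG_R(w_\Omega^-)\big)\le CN_\Omega^{-c}.
\]
\end{theorem}

For $\Omega=\Omega_L(A)$, the boundary removes about $L^{d-1}\sh_A(h)$ pairs at lag $h$. This loss grows like $|h|$, whereas the uncertainty in \eqref{eq_w} grows only like $|h|^{1/2}$.

\subsection{Proofs}
The closest precedents of Theorem \ref{thm_gauss} are the one dimensional theorem of Golubev, Nussbaum and Zhou \cite{GNZ}, which also brackets the experiment between simpler ones, and the work of Butucea, Meister and Rohde \cite{BMR}. The first relies on circulant matrices and on cutting an interval into nearly independent pieces. The second turns a general covariance model with $p$ parameters and $N$ observations into a Gaussian mean model when $p^{10}\log N=o(N)$. For $d=3$ and $s=2$ our model has more than $N^{3/4}$ parameters.

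We use a measure preserving flow that moves information from the covariance of the sample into the mean of an auxiliary Gaussian vector. The flow is a multi-parameter form of the Nos\'e--Hoover thermostat from molecular dynamics \cite{Nose,Hoover}. It needs a preliminary estimate of $S$. We obtain a crude one through the randomized localization of \cite[Section 2.2]{BMR}, and refine it with the information that the flow has already extracted. High frequencies are treated scale by scale, in the spirit of \cite{BCLZ}.

The lower bounds come from the problem of guessing the signs of many small bumps in $S$. Corollary \ref{cor_main} then reduces to a form of Shephard's problem, which asks whether smaller shadows force a smaller volume. The role of zonoids in that problem was discovered by Petty \cite{Petty} and Schneider \cite{Sch67}; see also \cite{Ball}. We include a short proof of the version that we need, and claim no novelty for this geometric step.

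\section{Conclusions}
In the range $d/2<s\le d^2/4$, an experimenter who is free to choose the shape of the acquisition domain loses nothing asymptotically by considering only zonoids. The choice among zonoids has to depend on the task, since none dominates another except for translates.

The effect is finer than a change in risk rates. By Remark \ref{rem_size}, any fixed percentage of additional samples compensates for a poor shape. Its size can be read from the proofs. The data resolve about $H^d$ lags, where $H=N_\Omega^{1/(2s+d)}$, and the shape changes the information on each of them by a fraction of order $H/L$. The accumulated change is detectable when it is at least as large as the relative fluctuation $H^{-d/2}$, that is, when $s\le d^2/4$.

Some cases remain open. Shapes with $\sh_A\le\sh_B$ and equality in some direction are settled only under the assumptions of Theorem \ref{thm_main}(iii). We have no domination result for $s\le d/2$, which includes $C^2$ densities in dimension $d\ge4$. Finally, unlike \cite{RS}, we assume that $S$ is bounded away from zero.

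\section{Detailed proofs}
We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on $d,s,\kappa,\beta,C_0$ and on the shapes, but not on $S$ or on the scale. Integrals in $\xi$ and $\eta$ are over the torus $\R^d/\Z^d$, where $|\cdot|$ is the distance to $0$.

Let $V_m$ be the space of real even trigonometric polynomials with frequencies $\|h\|_\infty\le m$, with the $L^2$ inner product. Let $\Pi_m$ be the orthogonal projection onto $V_m$. Its $L^\infty$ operator norm is $\lesssim\log^d(2m)$ for $m\ge1$. The functions $g=\log S$, $S\in\cS$, are bounded in $C^s$. Jackson's theorem therefore gives
\begin{equation}\label{eq_approx}
\|g-\Pi_mg\|_2\lesssim m^{-s},\qquad\|g-\Pi_mg\|_\infty\lesssim m^{-s}\log^d(2m).
\end{equation}

\subsection{Proof of the Gaussian bounds}
Write $N=N_\Omega$, $r=r_\Omega$ and $\mathbf e_\xi=(e^{2\pi i\langle\xi,n\rangle})_{n\in\Omega}$. For real, even, continuous functions $f,u,b$ define
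\begin{gather*}
T(f)=\int f(\xi)\,\mathbf e_\xi\mathbf e_\xi^*\,d\xi,\qquad
\Gamma_b(f)=T(e^b)^{-1/2}\,T(e^bf)\,T(e^b)^{-1/2},\\
\langle f,u\rangle_b=\tfrac12\tr\big(\Gamma_b(f)\Gamma_b(u)\big).
\end{gather*}
These matrices are real and symmetric. The law of $X_{|\Omega}$ is $P_g:=\cN(0,T(e^g))$ with $g=\log S$, and $\langle\cdot,\cdot\rangle_b$ is the Fisher information at $g=b$. The map $\Gamma_b$ preserves positivity and $\Gamma_b(1)=\Id$. Hence the operator and Frobenius norms satisfy
\begin{equation}\label{eq_Gamma}
\|\Gamma_b(f)\|_{\mathrm{op}}\le\|f\|_\infty,\qquad\|\Gamma_b(f)\|_F\le\sqrt N\|f\|_\infty .
\end{equation}
For constant $b$ we have $\langle f,f\rangle_b=\frac12\sum_hr(h)|\F f(h)|^2$.

The first lemma holds for every finite $\Omega$.

\begin{lemma}\label{lem_flow}
Let $U$ be a $p$-dimensional space of real, even, continuous functions on which $\langle\cdot,\cdot\rangle_b$ is positive definite. For this inner product, let $Q$ be the orthogonal projection onto $U$, and let $\cN_b(m)$ be the normal law on $U$ with mean $m$ and identity covariance. For $0\le\alpha\le\pi/2$ there is a diffeomorphism $\Psi$ of $\R^\Omega\times U$, depending only on $\Omega,b,U,\alpha$, such that
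\[
\TV\Big(\Psi_\#\big(P_{b+f}\otimes\cN_b(0)\big),\ P_{b+f-(1-\cos\alpha)Qf}\otimes\cN_b(\sin\alpha\,Qf)\Big)\lesssim\alpha\big(\sqrt N\rho^2+\sqrt p\,\rho\big)
\]
for all $f$ with $\rho:=\|f\|_\infty+\|Qf\|_\infty\le1/4$. The implied constant is absolute.
\end{lemma}

\begin{proof}
\noindent{\bf Step 1}. \emph{The flow}.
We use the variable $x=T(e^b)^{-1/2}X_{|\Omega}$, in which $P_{b+f}$ has covariance $\Gamma_b(e^f)$. On $U$ we use coordinates $z_j$ in an orthonormal basis $u_1,\dots,u_p$. Put $\Gamma=\Gamma_b$ and $\Gamma_j=\Gamma(u_j)$, so that $\|\Gamma_j\|_F^2=2$. Consider the vector field $v$ given by
\[
\dot x=-\tfrac12\Gamma(z)x,\qquad\dot z_j=\tfrac12\big(x^T\Gamma_jx-\tr\Gamma_j\big).
\]
Both $\operatorname{div}v$ and $\langle(x,z),v\rangle$ equal $-\frac12\tr\Gamma(z)$. Thus $|x|^2+|z|^2$ has derivative $O(|z|)$ along trajectories, and the flow $\Psi_t$ exists for all times. The equality of the two expressions shows that $\Psi_t$ preserves the standard Gaussian measure $\mu_0$ on $\R^\Omega\times U$. We take $\Psi=\Psi_\alpha$.

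\smallskip
\noindent{\bf Step 2}. \emph{A path of Gaussian laws}. For $0\le t\le\alpha$ let
\[
f_t=f-(1-\cos t)Qf,\qquad F_t=\Gamma(e^{f_t}-1),\qquad m_t=\sin t\,Qf.
\]
By \eqref{eq_Gamma}, $\|F_t\|_{\mathrm{op}}\le2\rho\le1/2$. Let $e^{\ell_t}$ be the density of $\cN(0,\Id+F_t)\otimes\cN_b(m_t)$ with respect to $\mu_0$, and let $\E_t$ be the corresponding expectation. Then
\[
\ell_t=\tfrac12x^TG_tx+\langle m_t,z\rangle_b+\mathrm{const},\qquad G_t=\Id-(\Id+F_t)^{-1}.
\]
Put $D_t=\partial_t\ell_t+v\cdot\nabla\ell_t$. Since $\mu_0$ is invariant, twice the distance in the statement equals
\begin{equation}\label{eq_path}
\int\big|e^{\ell_\alpha\circ\Psi_\alpha}-e^{\ell_0}\big|\,d\mu_0\le\int_0^\alpha\E_t|D_t|\,dt .
\end{equation}
Moreover $\E_tD_t=0$. Indeed, $\E_t\partial_t\ell_t=0$ because the total mass is constant, and $\int v\cdot\nabla e^{\ell_t}\,d\mu_0=0$ by integration by parts.

\smallskip
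\noindent{\bf Step 3}. \emph{The variance of $D_t$}. Drop the index $t$ and write $z=m+y$, where $y$ is standard normal and independent of $x$. A direct calculation gives
\[
D=\tfrac12x^T(\Id+F)^{-1}\big[\dot F+\Gamma(m)+\Gamma(m)F\big](\Id+F)^{-1}x+\sum_jy_j\big(\dot m_j-\tfrac12x^TG\Gamma_jx\big)+\mathrm{const}.
\]
We have $\E_t\{x^TG\Gamma_jx\}=\tr(\Gamma_jF)$, and $\operatorname{Var}(x^TMx)\lesssim\|M\|_F^2$ for every matrix $M$. Therefore
\[
\E_tD^2\lesssim\|\dot F+\Gamma(m)\|_F^2+\|\Gamma(m)F\|_F^2+\sum_j\big(\dot m_j-\tfrac12\tr(\Gamma_jF)\big)^2+\sum_j\|G\Gamma_j\|_F^2 .
\]
Since $\dot F+\Gamma(m)=-\sin t\,\Gamma\big((e^{f_t}-1)Qf\big)$, the first two terms are $\lesssim N\rho^4$ by \eqref{eq_Gamma}. Since $\dot m=Qf_t$,
\[
\dot m_j-\tfrac12\tr(\Gamma_jF)=-\langle e^{f_t}-1-f_t,u_j\rangle_b .
\]
By Bessel's inequality and \eqref{eq_Gamma}, the third term is also $\lesssim N\rho^4$. The last term is $\lesssim p\rho^2$. Inserting these bounds in \eqref{eq_path} proves the lemma.
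\end{proof}

For the rest of this subsection we assume the hypotheses of Theorem \ref{thm_gauss}, with $N$ large. Then $\Np\asymp N^{1-1/d}$ by the discrete isoperimetric inequality, and $R\Np/N\lesssim N^{\beta-1/d}$ is a negative power of $N$. Fix exponents $s'$ and $\theta$ with
\[
s'<s,\qquad\gamma:=2s'-s-d/2>0,\qquad1<\theta<\min(s',2).
\]
By \eqref{eq_approx} and Bernstein's inequality on dyadic blocks, there is a constant $C_1$ such that $\|\Pi_m\log S\|_{C^\theta}\le C_1$ for all $m$ and all $S\in\cS$. Let $\cB$ be the convex set of real even functions $b$ with $\|b\|_{C^\theta}\le C_1+1$.

On $V:=V_R$ define the operator $I_b$ and the norm $\|\cdot\|_*$ by
\[
\langle I_bf,u\rangle=\langle f,u\rangle_b,\qquad\|f\|_*^2=\sum_h(1+|h|)^{1/2}|\F f(h)|^2 .
\]
The operator $I_0$ is the Fourier multiplier with symbol $r/2$. Moving one unit step at a time gives
\begin{equation}\label{eq_r}
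0\le N-r(h)=\tfrac12\|\chi_\Omega-\chi_\Omega(\cdot+h)\|_{\ell^1}\le\tfrac12\|h\|_\infty\Np .
\end{equation}

\begin{lemma}\label{lem_edge}
The following hold uniformly for $b\in\cB$, with $o(1)$ referring to $N\to\infty$.
\begin{enumerate}
\item[(i)] $|\langle(I_b-I_0)f,u\rangle|\lesssim\Np\|f\|_*\|u\|_*$ for $f,u\in V$. In particular, $\frac2NI_b=\Id+o(1)$ in the $L^2$ operator norm.
\item[(ii)] For $1\le m\le R$, the $\langle\cdot,\cdot\rangle_b$-orthogonal projection $Q:V\to V_m$ satisfies
\[
\|(Q-\Pi_m)f\|_*\le o(1)\|f\|_2,\qquad\|Qf\|_\infty\lesssim(\log N)^d\|f\|_\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\noindent{\bf Step 1}. \emph{The kernel of the domain}. Let $K_0(\xi,\eta)=\mathbf e_\eta^*\mathbf e_\xi$. Then $|K_0(\xi,\eta)|^2=k(\xi-\eta)$, where $k$ is even and $\F k=r$. By \eqref{eq_r},
\[
\int|1-e^{2\pi ij\eta_l}|^2k(\eta)\,d\eta=2\big(N-r(je_l)\big)\le j\Np,\qquad j\ge1 .
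\]
The average of $|1-e^{2\pi ij\eta_l}|^2$ over $1\le j\le m$ is $\gtrsim\min(1,m|\eta_l|)^2$. This gives the first of the bounds
\begin{equation}\label{eq_k}
\int\min(1,m|\eta|)^2k(\eta)\,d\eta\lesssim m\Np\quad(m\ge1),\qquad\int|\eta|^\theta k(\eta)\,d\eta\lesssim\Np .
\end{equation}
The second follows from the first by summing over the shells $|\eta|\asymp2^{-j}$, as $\theta>1$.

\smallskip
\noindent{\bf Step 2}. \emph{The kernel of the information}. In this proof put $S=e^b$, $\Sigma=T(S)$ and
\[
K(\xi,\eta)=\sqrt{S(\xi)S(\eta)}\ \mathbf e_\eta^*\Sigma^{-1}\mathbf e_\xi .
\]
The definition of $T$ gives
\[
2\langle f,u\rangle_b=\iint|K(\xi,\eta)|^2f(\eta)u(\xi)\,d\eta\,d\xi,\qquad\int|K(\xi,\eta)|^2\,d\eta=K(\xi,\xi).
\]
Let
\[
y_\xi=(S(\xi)\Id-\Sigma)\mathbf e_\xi=\int\big(S(\xi)-S(\eta)\big)K_0(\xi,\eta)\,\mathbf e_\eta\,d\eta .
\]
Bessel's inequality and \eqref{eq_k} yield $\|y_\xi\|_2^2\lesssim\Np$. Also,
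\[
|\mathbf e_\xi^*y_\xi|=\Big|\int\big(S(\xi)-S(\xi+\eta)\big)k(\eta)\,d\eta\Big|\lesssim\Np,
\]
because $k$ is even and the symmetric second differences of $S$ are $O(|\eta|^\theta)$. From the identity $S(\xi)\Sigma^{-1}\mathbf e_\xi=\mathbf e_\xi+\Sigma^{-1}y_\xi$ we get
\begin{align*}
K(\xi,\eta)&=\sqrt{S(\eta)/S(\xi)}\,\big(K_0(\xi,\eta)+\mathbf e_\eta^*\Sigma^{-1}y_\xi\big),\\
K(\xi,\xi)&=N+\big(\mathbf e_\xi^*y_\xi+y_\xi^*\Sigma^{-1}y_\xi\big)/S(\xi).
\end{align*}
Set $K_1=K-K_0$. Using $\|\Sigma^{-1}\|_{\mathrm{op}}\lesssim1$, Parseval's identity and \eqref{eq_k}, we obtain, for all $\xi$,
\begin{equation}\label{eq_K1}
|K(\xi,\xi)-N|+\int|K_1(\xi,\eta)|^2\,d\eta\lesssim\Np .
\end{equation}
Note that $|K_1|$ is symmetric, since $K$ and $K_0$ are Hermitian.

\smallskip
\noindent{\bf Step 3}. \emph{Proof of} (i). For $f\in V$, the function $2(I_b-I_0)f$ is the image under $\Pi_R$ of
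\[
\xi\mapsto\big(K(\xi,\xi)-N\big)f(\xi)+\int\big(2\operatorname{Re}(K_0\overline{K_1})+|K_1|^2\big)(\xi,\eta)\,\big(f(\eta)-f(\xi)\big)\,d\eta .
\]
Let $\omega_f(\xi)^2=\int|f(\eta)-f(\xi)|^2k(\xi-\eta)\,d\eta$. By \eqref{eq_K1} and the Cauchy--Schwarz inequality, the last display is bounded by a constant times
\begin{equation}\label{eq_point}
\Np|f(\xi)|+\sqrt{\Np}\,\omega_f(\xi)+\int|K_1(\xi,\eta)|^2|f(\eta)|\,d\eta .
\end{equation}
We have $\|\omega_f\|_2^2=2\sum_h(N-r(h))|\F f(h)|^2$. Let $W$ be the multiplier with symbol $(1+|h|)^{1/2}$. Then \eqref{eq_r} and Schur's test give
\begin{equation}\label{eq_half}
\|(I_b-I_0)f\|_2\lesssim\Np\|Wf\|_2 .
\end{equation}
The symmetric operator $W^{-1/2}(I_b-I_0)W^{-1/2}$ is similar to $(I_b-I_0)W^{-1}$, so its norm is $\lesssim\Np$. This is the first claim of (i). The second follows from \eqref{eq_r} and $R\Np=o(N)$.

\smallskip
\noindent{\bf Step 4}. \emph{Proof of} (ii). Let $\Pi=\Pi_m$, which commutes with $I_0$. With inverses taken on $V_m$,
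\[
Q=(\Pi I_b\Pi)^{-1}\Pi I_b=\Pi+(\Pi I_b\Pi)^{-1}\Pi(I_b-I_0)(\Id-\Pi).
\]
By \eqref{eq_half}, $\|(Q-\Pi)f\|_*\lesssim R^{3/4}(\Np/N)\|f\|_2$, which is the first bound.

For $f\in V$, Bernstein's inequality and \eqref{eq_k} give $\|\omega_f\|_\infty\lesssim\sqrt{R\Np}\|f\|_\infty$. Moreover $|2I_0f-Nf|\le\sqrt N\omega_f$ pointwise. Combining this with \eqref{eq_point},
\[
\big\|\tfrac2NI_bf-f\big\|_\infty\lesssim(\log N)^d\sqrt{R\Np/N}\,\|f\|_\infty .
\]
The factor on the right is bounded by a negative power of $N$. Hence $\frac2N\Pi I_b\Pi=\Id+o(1)$ on $(V_m,\|\cdot\|_\infty)$, and the first formula for $Q$ gives the second bound.
\end{proof}

We also need two elementary facts on linear normal experiments (cf. \cite{HT}). A \emph{measurement} of $g\in V$ is an observation $O\sim\cN(\mathsf Tg,\Id)$ in a Euclidean space, with $\mathsf T$ linear. Its \emph{information} is $\Lambda=\mathsf T^*\mathsf T$. Its likelihood ratio with respect to $g=0$ is $\exp(\langle g,Y\rangle-\frac12\langle\Lambda g,g\rangle)$, so $Y=\mathsf T^*O\sim\cN(\Lambda g,\Lambda)$ is sufficient. For example, $\cG_R(w)$ is a measurement of $\Pi_R\log S$ whose information is the multiplier $w/2$.
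\begin{enumerate}
\item[(M1)] A measurement with information $\Lambda$ can be converted into one with information $\Lambda'$ whenever $0\le\Lambda'\le\Lambda$. It suffices to add to $\Lambda'\Lambda^{-1}Y$ independent normal noise with covariance $\Lambda'-\Lambda'\Lambda^{-1}\Lambda'$, where $\Lambda^{-1}$ is the pseudo-inverse.
\item[(M2)] Suppose that finitely many measurements are made in succession, each chosen as a function of the earlier outcomes, and that their informations add up to a non-random $\Lambda$. Then together they are equivalent to one measurement with information $\Lambda$.
\end{enumerate}
To see (M2), note that the joint likelihood ratio is $\exp(\langle g,\sum_kY_k\rangle-\frac12\langle\Lambda g,g\rangle)$. Thus $\sum_kY_k$ is sufficient. The ratio has mean one under $g=0$ for every $g\in V$, which identifies the law of this sum as $\cN(\Lambda g,\Lambda)$.

\begin{proof}[Proof of Theorem \ref{thm_gauss}]
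By \eqref{eq_r}, $w_\Omega^\pm=(1+o(1))N$ uniformly, so the weights are positive. We pass through a chain of experiments. The \emph{cost} of a transition is the larger of the two deficiencies, and costs add by the triangle inequality. Set
\[
H=N^{1/(2s+d)},\qquad n_k=2^{k-J}N/8,\qquad H_k=n_k^{1/(2s+d)},\qquad0\le k\le J,
\]
with $J$ chosen so that $n_0\asymp N^{1/4}$. For $1\le k\le J$ define $\alpha_k\in(0,\pi/2)$ by $\sin^2\alpha_k=n_k/N$, and let $c_k=\prod_{1\le j<k}\cos\alpha_j$ for $k\le J+1$. Then $\sum_k\sin^2\alpha_k\le1/4$ and $c_k^2\ge3/4$.

\smallskip
\noindent{\bf Step 1}. \emph{A first measurement}. Let $g=\log S$. For $\|h\|_\infty\le H$, the average of $X_nX_{n+h}$ over the $r(h)\asymp N$ available pairs is unbiased for $\sigma_h$ and has variance at most $2/r(h)$. The polynomial $\check S$ with these coefficients satisfies
\[
\E\|\check S-S\|_2^2\lesssim H^d/N+H^{-2s}\lesssim N^{-1/2}.
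\]
The same bound holds for $\check g=\log\max(\check S,\kappa)$ as an estimator of $g$. Let $\zeta_0\sim\cN(0,n_0^{-1}\Id)$ on $V_{H_0}$ be independent of $X$, and put
\[
\tilde g_0=\Pi_{H_0}g+\zeta_0 .
\]
The laws of $(X_{|\Omega},\Pi_{H_0}\check g+\zeta_0)$ and $(X_{|\Omega},\tilde g_0)$ are at distance $\lesssim\sqrt{n_0}\,\E\|\check g-g\|_2\lesssim N^{-1/8}$. At this cost we adjoin $\tilde g_0$, a measurement with information $\Lambda_0=n_0\Pi_{H_0}$.

By Pinsker's inequality, \eqref{eq_Gamma} and \eqref{eq_approx}, replacing $P_g$ by $P_{\Pi_Rg}$ costs $\lesssim\sqrt NR^{-s}(\log N)^d$. This is bounded by a negative power of $N$, as $\beta s>1/2$. From now on $g$ denotes $\Pi_R\log S\in V$. Since $H_0$ is comparable to a positive power of $N$,
\begin{equation}\label{eq_tail}
(\log N)^{3d}\,\|g-\Pi_mg\|_\infty\lesssim m^{-s'},\qquad m\ge H_0 .
\end{equation}

\smallskip
\noindent{\bf Step 2}. \emph{Partial transfers}. We define experiments $\cE_1,\dots,\cE_{J+1}$. The experiment $\cE_k$ consists of a \emph{record} $(\tilde g_0,Z_1,\dots,Z_{k-1})$ and of a vector whose conditional law, given the record, is $P_{M_kg+a_k}$. The operator $M_k$, the function $a_k$, and an estimator $\tilde g_{k-1}\in V_{H_{k-1}}$ are determined by the record, and $M_k=c_k\Id$ on $V_H$. Step 1 produced $\cE_1$, with $M_1=\Id$ and $a_1=0$.

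Given the record of $\cE_k$, let $\hat g_k=\tilde g_{k-1}$ if $\tilde g_{k-1}\in\cB$, and $\hat g_k=0$ otherwise. Put
\[
b_k=c_k\hat g_k+a_k,\qquad f_k=M_k(g-\hat g_k),
\]
so that $M_kg+a_k=b_k+f_k$. Let $Q_k$ be the $\langle\cdot,\cdot\rangle_{b_k}$-orthogonal projection onto $V_H$. For $k\le J$ we define $\cE_{k+1}$ by the target law in Lemma \ref{lem_flow}, applied to $b_k$, $V_H$, $\alpha_k$ and $f_k$. That is, $Z_k\sim\cN_{b_k}(\sin\alpha_k\,Q_kf_k)$ is added to the record, and
\[
M_{k+1}=M_k-(1-\cos\alpha_k)Q_kM_k,\qquad a_{k+1}=a_k+(c_k-c_{k+1})\hat g_k .
\]
The new estimator is
\[
\tilde g_k=\Pi_{H_k}\Big(\hat g_k+\frac{Z_k}{c_k\sin\alpha_k}\Big).
\]

By induction, $b_k$ is a convex combination of $\hat g_1,\dots,\hat g_k$, so $b_k\in\cB$ and Lemma \ref{lem_edge} applies. Similarly, $\Id-M_k$ has range in $V_H$ and
\[
\Id-M_{k+1}=\cos\alpha_k\,(\Id-M_k)+(1-\cos\alpha_k)Q_k .
\]
Hence $\Id-M_k$ is $1-c_k$ times a convex combination of $Q_1,\dots,Q_{k-1}$. By Lemma \ref{lem_edge}(ii), $M_k$ and $Q_k$ have norm $\lesssim(\log N)^d$ for $\|\cdot\|_\infty$, and norm at most $1+o(1)$ for both $\|\cdot\|_2$ and $\|\cdot\|_*$.

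\smallskip
\noindent{\bf Step 3}. \emph{Cost of the partial transfers}. For $k\ge1$,
\[
\tilde g_k-\Pi_{H_k}g=c_k^{-1}\Pi_{H_k}Q_kM_k(g-\Pi_Hg)+\zeta_k .
\]
Given the earlier record, $\zeta_k$ is a centered Gaussian element of $V_{H_k}$ with covariance $\lesssim n_k^{-1}\Id$. Its values have variance $\lesssim H_k^d/n_k=H_k^{-2s}$, and its uniform norm is comparable to its maximum on a grid of $O(H_k^d)$ points. Together with \eqref{eq_tail}, this gives, for every fixed $q\ge1$,
\[
\E\|\tilde g_k-\Pi_{H_k}g\|_\infty^q\lesssim H_k^{-qs'},\qquad0\le k\le J.
\]
By Bernstein's inequality, $\tilde g_k\notin\cB$ implies $\|\tilde g_k-\Pi_{H_k}g\|_\infty\gtrsim H_k^{-\theta}$. Taking $q$ large, this event has probability $\lesssim H_k^{-2s'}$. Consequently $\E\|\hat g_{k+1}-g\|_\infty^2\lesssim H_k^{-2s'}$.

Write $f_k=c_k(\Pi_Hg-\hat g_k)+M_k(g-\Pi_Hg)$, and note that $Q_k$ fixes the first term. Thus $\rho_k=\|f_k\|_\infty+\|Q_kf_k\|_\infty$ satisfies
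\begin{equation}\label{eq_rho}
\E\rho_k^2\lesssim H_{k-1}^{-2s'},\qquad1\le k\le J+1 .
\end{equation}

To pass from $\cE_k$ to $\cE_{k+1}$, we draw a vector from $\cN_{b_k}(0)$ and apply the map $\Psi$ of Lemma \ref{lem_flow}. To go back, we apply $\Psi^{-1}$ and discard the auxiliary vector. These operations depend only on the record. Since $\alpha_k\asymp\sqrt{n_k/N}$ and $H^{d/2}=\sqrt NH^{-s}$, the cost is at most a constant times
\[
\alpha_k\,\E\big\{\sqrt N\rho_k^2+H^{d/2}\rho_k\big\}+\P(\rho_k>1/4)\lesssim\sqrt{n_k}\,H_k^{-2s'}=H_k^{-\gamma}.
\]
The sum over $k$ is $\lesssim H_0^{-\gamma}$.

\smallskip
\noindent{\bf Step 4}. \emph{Transfer of the remaining information}. Let $b=b_{J+1}$ and $f=f_{J+1}$, and note that $f-g\in V_H$. Let $U_i=V_{\min(2^iH,R)}$ for $i=0,1,\dots$, stopping when $U_i=V$. Let $Q^{(i)}$ be the $\langle\cdot,\cdot\rangle_b$-orthogonal projection onto $U_i$, and $Q^{(-1)}=0$.

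We apply Lemma \ref{lem_flow} successively with $U=U_i$ and $\alpha=\pi/2$, keeping $b$ fixed. The $i$-th application adds to the record a normal vector with mean $(Q^{(i)}-Q^{(i-1)})f$, and leaves a vector with law $P_{b+(\Id-Q^{(i)})f}$. By Lemma \ref{lem_edge}(ii) and \eqref{eq_tail},
\[
\|(\Id-Q^{(i)})f\|_\infty=\|(\Id-Q^{(i)})(g-\Pi_{2^iH}g)\|_\infty\lesssim(2^iH)^{-s'} .
\]
Using \eqref{eq_rho} for the first application, the total cost is
\[
\lesssim\sum_{i\ge0}\Big(\sqrt N(2^iH)^{-2s'}+(2^iH)^{d/2-s'}\Big)\lesssim H^{-\gamma}.
\]
The last remaining vector has conditional law $P_b$, which does not involve $g$, so it can be discarded. Hence both deficiencies between $\cE(\Omega)$ and the complete record are $\lesssim N^{-c}$.

\smallskip
\noindent{\bf Step 5}. \emph{The information in the record}. After adding known quantities, the record is a sequence of measurements of $g$. By Pythagoras' theorem, $Z_k$ has information
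\[
\Lambda_k=\sin^2\alpha_k\,(Q_kM_k)^*I_{b_k}Q_kM_k=M_k^*I_{b_k}M_k-M_{k+1}^*I_{b_k}M_{k+1}.
\]
The vectors recorded in Step 4 form a single measurement, with information
\[
\Lambda_{J+1}=M_{J+1}^*I_{b_{J+1}}M_{J+1}.
\]
Let $\Lambda=\sum_{k=0}^{J+1}\Lambda_k$ and $E_k=I_{b_k}-I_0$. The terms containing $I_0$ telescope, so
\[
\Lambda-I_0=\Lambda_0+\sum_{k=1}^J\big(M_k^*E_kM_k-M_{k+1}^*E_kM_{k+1}\big)+M_{J+1}^*E_{J+1}M_{J+1}.
\]
For $\|\cdot\|_*$, the operator $M_k-M_{k+1}$ has norm $\lesssim\alpha_k^2$. Since $\sum_k\alpha_k^2\lesssim1$ and $n_0\lesssim\Np$, Lemma \ref{lem_edge}(i) gives $|\langle(\Lambda-I_0)u,u\rangle|\lesssim\Np\|u\|_*^2$ for $u\in V$. We identify weights with multipliers and take $C$ large in \eqref{eq_w}. Then, for every outcome of the record,
\[
\tfrac12w_\Omega^-\le\Lambda\le\tfrac12w_\Omega^+ .
\]

If we add one more measurement, with information $\frac12w_\Omega^+-\Lambda$, then by (M2) we obtain $\cG_R(w_\Omega^+)$. Thus $\cG_R(w^+_\Omega)$ reproduces the record exactly. In the other direction,
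\[
\Lambda':=\sum_{k=0}^J\Lambda_k\le\Big(n_0+(1+o(1))\frac N2\sum_{k=1}^J\sin^2\alpha_k\Big)\Id\le\tfrac12w^-_\Omega .
\]
Hence $0\le\frac12w_\Omega^--\Lambda'\le\Lambda_{J+1}$. By (M1), the last measurement can be reduced to one with information $\frac12w_\Omega^--\Lambda'$. By (M2), the record then yields $\cG_R(w_\Omega^-)$ exactly.
\end{proof}

\subsection{Proof of upper bounds}
We first relate pair counts to shadows.

\begin{lemma}\label{lem_geom}
Let $A$ be a shape, $\Omega=\Omega_L(A)$, and $R=o(L)$. Then $\Np\lesssim L^{d-1}$ and, uniformly for $\|h\|_\infty\le R$,
\begin{equation}\label{eq_cov}
r_\Omega(h)=L^d|A|-L^{d-1}\big(\sh_A(h)+O(1)+o(1)|h|\big),\qquad L\to\infty .
\end{equation}
If $A$ is convex, $o(1)|h|$ can be replaced by $O(|h|^2/L)$.
\end{lemma}

\begin{proof}
Since $\partial A$ is Lipschitz, $\partial(LA)$ meets $O(L^{d-1})$ unit cubes centered at lattice points. This bounds $\Np$, and shows that $r_\Omega(h)=L^d\phi(h/L)+O(L^{d-1})$, where $\phi(x)=|A\cap(A+x)|$. For a set of finite volume and perimeter, $\phi$ is Lipschitz and $(\phi(0)-\phi(tu))/t\to\sh_A(u)$ as $t\downarrow0$ \cite{Galerne}. By the Lipschitz property, the convergence is uniform in unit vectors $u$. This proves \eqref{eq_cov}.

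Now let $A$ be convex. To estimate $\phi$ we may assume that $A$ contains a ball of diameter $t_0$ centered at $0$. Let $A_u$ be the projection of $A$ onto $u^\perp$, and let $l(y)$ be the length of the chord above $y\in A_u$. Then $\phi(0)-\phi(tu)=\int_{A_u}\min(l,t)$. By concavity, $l\ge t$ on $(1-t/t_0)A_u$ for $t<t_0$. So the integral equals $t\sh_A(u)+O(t^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}(i) and of sufficiency in (iii)]\mbox{}

\noindent{\bf Step 1}. \emph{Reduction to weights}. Fix $\beta\in(1/(2s),1/d)$, and let $R=L^{d\beta}$ and $H=L^{d/(2s+d)}$. By Lemma \ref{lem_geom}, Theorem \ref{thm_gauss} applies to both domains. With $w=w^-_{\Omega_L(A)}$ and $w'=w^+_{\Omega_L(B)}$, it gives
\[
\delta_L(A,B)\le\delta\big(\cG_R(w),\cG_R(w')\big)+o(1).
\]
Both weights are $\asymp L^d$. Put $x(h)=L^{-d}\max\{w'(h)-w(h),0\}$.

We transform the observations $Y_h$ of $\cG_R(w)$ as follows. If $w(h)\ge w'(h)$, we add noise and obtain the desired law exactly. If $w(h)<w'(h)$ and $\|h\|_\infty\le H$, we keep $Y_h$. Its mean is correct, and its variance is wrong by a factor $1+O(x(h))$. In the remaining case we multiply $Y_h$ by $\sqrt{w(h)/w'(h)}$. The variance is then correct, and the mean is wrong by a factor $1+O(x(h))$. Pinsker's inequality yields
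\begin{equation}\label{eq_seq}
\delta\big(\cG_R(w),\cG_R(w')\big)^2\lesssim\sum_{\|h\|_\infty\le H}x(h)^2+L^d\sup_{S\in\cS}\sum_{H<\|h\|_\infty\le R}x(h)^2|\F(\log S)(h)|^2 .
\end{equation}
We sum over dyadic blocks, using \eqref{eq_approx} and $L^dH^{-2s}=H^d$. For fixed $0\le a<s$ this shows that
\begin{equation}\label{eq_crit}
x(h)\lesssim\varepsilon\max(1,|h|/H)^a\ \text{ for all }h\quad\Longrightarrow\quad\delta_L(A,B)\lesssim\varepsilon H^{d/2}+o(1).
\end{equation}

\smallskip
\noindent{\bf Step 2}. \emph{Strictly smaller shadows}. In case (i), compactness gives $\sh_B(h)-\sh_A(h)\ge c|h|$ for some $c>0$. By \eqref{eq_w} and \eqref{eq_cov}, for large $L$,
\[
w'(h)-w(h)\le L^{d-1}\big(C'(1+|h|)^{1/2}-c|h|/2\big).
\]
So $x(h)\lesssim1/L$, and $x$ vanishes outside a fixed finite set. By \eqref{eq_seq}, $\delta_L(A,B)\to0$.

\smallskip
\noindent{\bf Step 3}. \emph{Convex shapes}. Let $A,B$ be convex with $\sh_A\le\sh_B$. Since $R\le L$ and $H\le L^{1/2}$, Lemma \ref{lem_geom} gives
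\[
x(h)\lesssim\frac{(1+|h|)^{1/2}}L+\Big(\frac{|h|}L\Big)^{3/2}\lesssim\frac{H^{1/2}}L\max(1,|h|/H)^{3/2}.
\]
As $s>3/2$, \eqref{eq_crit} gives $\delta_L(A,B)\lesssim H^{(d+1)/2}/L+o(1)$. This tends to zero when $s>d(d-1)/4$.
\end{proof}

The same argument justifies Remarks \ref{rem_size} and \ref{rem_smooth}. Changing the scale to $L+O(1)$ does not affect \eqref{eq_cov}, which is also all that the lower bounds below use. If $|A|>|B|$, then $x=0$ for large $L$. Finally, for any two shapes of equal volume, $x(h)\lesssim(1+|h|)/L$. For $d\ge2$ and $s>d^2/4$, \eqref{eq_crit} then gives $\delta_L(A,B)\to0$, because
\begin{equation}\label{eq_exp}
H^{1+d/2}/L=L^{(d^2-4s)/(4s+2d)} .
\end{equation}

\subsection{Proof of lower bounds}
\begin{proof}[Proof of Theorem \ref{thm_main}(ii) and of necessity in (iii)]
It suffices to prove (ii).

\smallskip
\noindent{\bf Step 1}. \emph{Lags at which $A$ is worse}. Fix $t_A,t_B$ with $\sh_A(u)>t_A>t_B>\sh_B(u)$. Let $H=L^{d/(2s+d)}$, let $h_0$ be a lattice point nearest to $Hu$, and let $q=\lceil\epsilon H\rceil$ for a small fixed $\epsilon>0$. For large $L$ the cubes $\pm h_0+(-q,q)^d$ are disjoint. By \eqref{eq_cov}, on these cubes
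\begin{equation}\label{eq_nAB}
r_{\Omega_L(A)}\le n_A:=L^d|A|-t_AHL^{d-1},\qquad r_{\Omega_L(B)}\ge n_B:=L^d|A|-t_BHL^{d-1}.
\end{equation}
Put $\tau=1-n_A/n_B\asymp H/L$.

\smallskip
\noindent{\bf Step 2}. \emph{Test densities}. We use the periodic scaling function of Meyer type
\[
\psi(t)=q^{-1/2}\sum_{|h|<q}\cos\Big(\frac{\pi h}{2q}\Big)e^{2\pi iht}.
\]
The squared cosines add up to one on each residue class modulo $q$, so the translates $\psi(\cdot-j/q)$, $j\in\Z/q\Z$, are orthonormal. Two summations by parts give $|\psi(t)|\lesssim q^{1/2}(1+q|t|)^{-2}$.

For $j\in(\Z/q\Z)^d$ let $\psi_j(\xi)=\prod_l\psi(\xi_l-j_l/q)$. Choose a set $\mathcal J$ of $p\asymp H^d$ indices with $\mathcal J\cap(-\mathcal J)=\emptyset$, and put
\[
u_j(\xi)=\big(\psi_j(\xi)+\psi_{-j}(\xi)\big)\cos(2\pi\langle h_0,\xi\rangle),\qquad j\in\mathcal J .
\]
These functions are real, even and orthonormal in $L^2$. Their frequencies lie in the two cubes, and $\sum_j|u_j|\lesssim H^{d/2}$. For $\varepsilon\in\{-1,1\}^{\mathcal J}$ define
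\[
f_\varepsilon=\lambda\sqrt{2/n_B}\sum_{j\in\mathcal J}\varepsilon_ju_j,\qquad S_\varepsilon=\tfrac12e^{f_\varepsilon}.
\]
Then $\|f_\varepsilon\|_\infty\lesssim\lambda H^{-s}$, and $\|f_\varepsilon\|_{C^s}\lesssim\lambda$ by Bernstein's inequality. We fix $\lambda>0$ so small that all $S_\varepsilon$ lie in $\cS$. Restricting the parameter to these densities can only decrease the deficiency.

\smallskip
\noindent{\bf Step 3}. \emph{Reduction to independent signs}. On each of the two domains, apply Lemma \ref{lem_flow} with $b=\log\frac12$, $U=\operatorname{span}\{u_j\}$ and $\alpha=\pi/2$. The deficiencies between the restricted experiment and the family $\cN_b(f_\varepsilon)$ are
\[
\lesssim L^{d/2}H^{-2s}+H^{d/2-s}=2H^{d/2-s}\to0 .
\]
The information of this family is the form $\frac12\sum_hr(h)|\F f(h)|^2$ on $U$. Let $\mathcal H(t)$ be the experiment of independent observations $\cN(t\varepsilon_j,1)$, $j\in\mathcal J$. By \eqref{eq_nAB} and (M1), the family for $B$ can be converted into $\mathcal H(\lambda)$, and the family for $A$ can be obtained from $\mathcal H(\lambda\sqrt{1-\tau})$. Hence
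\[
\delta_L(A,B)\ge\delta\big(\mathcal H(\lambda\sqrt{1-\tau}),\mathcal H(\lambda)\big)-o(1).
\]

\smallskip
\noindent{\bf Step 4}. \emph{Counting correct signs}. Let $\varepsilon$ be uniformly distributed, and consider the task of guessing at least $m$ of its entries correctly. In $\mathcal H(t)$ the entries are independent given the data, and the sign of the $j$-th observation is the more probable value of $\varepsilon_j$. The optimal probability of success is therefore $\P(\mathrm{Bin}(p,\Phi(t))\ge m)$, where $\Phi$ is the standard normal distribution function. Consequently,
\[
\delta_L(A,B)\ge\P\big(\mathrm{Bin}(p,\Phi(\lambda))\ge m\big)-\P\big(\mathrm{Bin}(p,\Phi(\lambda\sqrt{1-\tau}))\ge m\big)-o(1).
\]
Take $m$ halfway between the two means. The means differ by $\asymp p\tau$ and the standard deviations are $\asymp\sqrt p$. Their ratio is $\asymp H^{1+d/2}/L$. If $s=d^2/4$, this ratio is $\asymp1$ by \eqref{eq_exp}, and the central limit theorem gives a positive lower limit. If $s<d^2/4$, it tends to infinity, and Chebyshev's inequality gives $\delta_L(A,B)\to1$.
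\end{proof}

\subsection{Proof of the characterization of admissible shapes}
For a shape $A$ and an origin-symmetric compact convex set $Z$, let
\[
\mathrm{Per}_Z(A)=\int_{\partial A}h_Z(\nu)\,d\mathcal H^{d-1}.
\]
We use the Wulff inequality and its equality case \cite{FM}: if $|Z|>0$, then
\begin{equation}\label{eq_wulff}
\mathrm{Per}_Z(A)\ge d\,|A|^{1-1/d}|Z|^{1/d},
\end{equation}
with equality if and only if $A$ is a translate of a dilate of $Z$. For general sets of finite perimeter the equality case holds up to null sets, but two shapes that agree up to a null set coincide.

\begin{proof}[Proof of Corollary \ref{cor_main}]\mbox{}

\noindent{\bf Step 1}. \emph{Zonoids are admissible}. Let $B$ be a translate of a set $Z$ as in \eqref{eq_zon}. Suppose that $A$ dominates $B$ and $|A|=|B|$. By Theorem \ref{thm_main}(ii), $\sh_A\le\sh_Z$. Fubini's theorem gives
\[
\mathrm{Per}_Z(A)=\int\sh_A\,d\mu\le\int\sh_Z\,d\mu=\mathrm{Per}_Z(Z)=d\,|Z| .
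\]
So equality holds in \eqref{eq_wulff}, and $A$ is a translate of $B$.

\smallskip
\noindent{\bf Step 2}. \emph{All other shapes can be improved}. Suppose that $B$ is not a zonoid. Consider the origin-symmetric zonoids $Z$ with $\mathrm{Per}_Z(B)\le1$. This family is closed. It is also bounded, because $x\in Z$ implies $\mathrm{Per}_Z(B)\ge2\sh_B(x)$. By Blaschke's selection theorem it has a member of maximal volume. After a dilation, we obtain a zonoid $Z$ with $|Z|=|B|$ that minimizes $\mathrm{Per}_Z(B)/|Z|^{1/d}$ among origin-symmetric zonoids of positive volume.

For a unit vector $u$ and $t\ge0$, the zonoid $Z_t=Z+t[-u/2,u/2]$ satisfies
\[
|Z_t|=|Z|+t\sh_Z(u),\qquad\mathrm{Per}_{Z_t}(B)=\mathrm{Per}_Z(B)+t\sh_B(u).
\]
By minimality, the derivative of $\mathrm{Per}_{Z_t}(B)/|Z_t|^{1/d}$ at $t=0$ is nonnegative. This means that
\[
\sh_Z(u)\le\frac{d\,|B|}{\mathrm{Per}_Z(B)}\,\sh_B(u).
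\]
Since $B$ is not a translate of $Z$, the inequality \eqref{eq_wulff} is strict, and the factor on the right is less than one. By Theorem \ref{thm_main}(i) and (ii), $Z$ dominates $B$ and $B$ does not dominate $Z$.
\end{proof}

\end{document}
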